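# The variance cost of covariate balancing with an integral probability metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights that minimize an integral probability metric (IPM) between the treated and control covariates are known to estimate the average treatment effect on the treated consistently. We ask whether consistency can be improved to semiparametric efficiency. For every set of discriminators whose convex hull has entropy exponent $a\in(1,2)$, we show that the least imbalance compatible with an excess variance $\epsilon^2$ is of exact order $n^{-1/a}\epsilon^{1-2/a}$. The lower bound holds for all real weights, and nonnegative capped weights attain it. It follows that every minimizer of the IPM is inefficient, and so is every constant-factor approximate minimizer. This covers the sigmoid IPM in each dimension $d\ge2$.

The conclusion changes at both ends of the range. With one covariate, exact minimizers of the sigmoid IPM attain a whole interval of asymptotic variances, starting at the efficiency bound. At the other end, we construct a fixed continuous kernel for which unpenalized minimization is efficient.

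## 1. Introduction

Weighting methods in causal inference remove confounding by making the control group resemble the treated group. Better balance lowers the bias, while more variable weights raise the variance. A good weighting method has to control both.

Kong et al. (2023) proposed nonparametric covariate balancing using the IPM (N-CBIPM). It minimizes an IPM over nonnegative weights subject to a cap, with no variance penalty. They proved consistency even for a small parametric set of discriminators, the sigmoid IPM of Kim et al. (2022), and asked how the accuracy of the estimator depends on the discriminators.

The strongest improvement one could hope for is that the estimator attains the efficiency bound. This is plausible, since the true inverse probability weights are feasible and balance the population exactly. However, an empirical minimizer also cancels chance imbalances, and doing so costs variance.

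In this paper, we compute this cost up to constant factors. That precision is needed: for the sigmoid IPM, efficient weights exist within any diverging factor of the minimal imbalance, so a bound that loses a logarithm cannot decide the question.

Our contributions are the following.

- We prove matching upper and lower bounds on the imbalance attainable at a given excess variance, for all discriminators with entropy exponent $a\in(1,2)$.
- We deduce that the N-CBIPM is inefficient for all such discriminators. For the sigmoid IPM with $d\ge2$, coming within a factor $\Lambda$ of the minimal imbalance costs an excess variance of exact order $\Lambda^{-2d}$.
- We find all asymptotic variances of exact sigmoid IPM minimizers when $d=1$, and we construct discriminators that make the N-CBIPM efficient in every dimension.

## 2. Preliminaries

### 2.1 Notations and Models

We observe independent copies $(X_i,T_i,Y_i)$, $i\in[n]$, with a binary treatment that is ignorable given $X$. The covariate has law $\mathbb P$ on a compact set $\mathcal X\subset\mathbb R^d$. The propensity score satisfies $\eta\le\pi(x)\le1-\eta$ and is otherwise arbitrary. Let $p_t=\Pr(T=t)$, and let $n_t$ be the size of group $t$.

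Let $m_t(x)$ and $\sigma_t^2(x)$ be the conditional mean and variance of $Y(t)$. We assume that $\mathbb E(|Y(t)|^3\mid X=x)$ is bounded and that $\sigma_0^2$ is bounded away from zero.

Write $\sum_0$ and $\sum_1$ for sums over control and treated units. For weights $w$ that depend only on $\mathcal C=\{(X_i,T_i)\}_{i=1}^n$, the estimator of $\operatorname{ATT}=\mathbb E(Y(1)-Y(0)\mid T=1)$ and its balancing error are
$$\widehat{\operatorname{ATT}}^w=\frac1{n_1}\sum\nolimits_1Y_i-\sum\nolimits_0w_iY_i,\qquad \operatorname{err}^w_{\rm bal}=\frac1{n_1}\sum\nolimits_1m_0(X_i)-\sum\nolimits_0w_im_0(X_i).$$
For a set $\mathcal M$ of discriminators bounded by one, the imbalance is the IPM
$$\Delta(w)=\sup_{f\in\mathcal M}\Big|\frac1{n_1}\sum\nolimits_1f(X_i)-\sum\nolimits_0w_if(X_i)\Big|.$$
As in Kong et al. (2023), fix $B\ge\eta^{-2}$ and put
$$\mathcal W(B)=\Big\{w:\ 0\le w_i\le B/n_0,\ \sum\nolimits_0w_i=1\Big\},\qquad\Delta^*=\min_{w\in\mathcal W(B)}\Delta(w).$$
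The N-CBIPM uses any minimizer.

We write $\mathcal F$ for the convex hull of $\mathcal M\cup(-\mathcal M)$, $\mathcal N$ for covering numbers, and $H^\beta$ for the $L_2$ Sobolev space on $\mathbb R^d$. "Whp" means with probability tending to one. The constants $c,C>0$ do not depend on $n$ and may change between lines. Suprema and selections are assumed measurable.

### 2.2 Review of related results

**Penalized balancing.** Zubizarreta (2015), Wang and Zubizarreta (2020) and Kallus (2020) trade balance against the dispersion of the weights. Hirshberg, Maleki and Zubizarreta (2019) and Hirshberg and Wager (2021) prove efficiency with penalized signed weights, using duality and localized complexities. Their analysis is the closest precedent for our upper bound, and we use the same kind of duality. Sign and cap constraints replace their quadratic dual by a Huber dual, for which localization in $L_2$ is not enough.

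**Unpenalized balancing.** Yu and Szepesvári (2012) prove a root-$n$ upper bound for capped kernel mean matching. Uncapped Wasserstein balancing is nearest neighbor matching (Kallus, 2020), which is inefficient (Abadie and Imbens, 2006). That conclusion rests on an explicit formula for the weights. No such formula is available for a general IPM.

**Discrepancy and quadrature.** The order $n^{-1/2-1/(2d)}$ is classical for the halfspace discrepancy of optimally chosen points (Alexander, 1990; Matoušek, 1995). Hayakawa (2026) and Neumayer, Schäfer and Ullrich (2026) bound the integration error of positive weights on random nodes. Here both the nodes and the target are random, and we study the variance that a given error forces. A one-dimensional Gaussian analogue is the energy of a taut string around a Brownian path (Lifshits and Setterqvist, 2015).

## 3. Variance and IPM for the weighted estimator

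### 3.1 Excess variance of the weighted estimator

Let $u=\pi/(1-\pi)$, so that the ideal weights are $u(X_i)/n_1$. For a control unit put $v_i=n_1w_i-u(X_i)$, and define the *excess variance*
$$\mathcal V(w)=\frac n{n_1^2}\sum\nolimits_0v_i^2\,\sigma_0^2(X_i).$$
The efficiency bound of Hahn (1998) is
$$V_{\rm eff}=V_*+p_1^{-1}\operatorname{Var}(m_1(X)-m_0(X)\mid T=1),\qquad V_*=p_1^{-2}\,\mathbb E\big[\pi\sigma_1^2+u\pi\sigma_0^2\big].$$
An estimator is *efficient* if it is asymptotically linear with the efficient influence function.

**Assumption 1.** The IPM generated by $\mathcal M$ vanishes only between equal probability measures.

**Proposition 3.1.** *Let $w\in\mathcal W(B)$ depend only on $\mathcal C$.*

*(a) The estimator is efficient if and only if $\sqrt n\operatorname{err}^w_{\rm bal}\to0$ and $\mathcal V(w)\to0$ in probability.*

*(b) Under Assumption 1, if $\Delta(w)\to0$ in probability, then*
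$$n\operatorname{Var}\big(\widehat{\operatorname{ATT}}^w\mid\mathcal C\big)=V_*+\mathcal V(w)+o_P(1).$$
*If also $\sqrt n\operatorname{err}^w_{\rm bal}\to0$ and $\mathcal V(w)\to\tau$ in probability for a constant $\tau$, then $\sqrt n(\widehat{\operatorname{ATT}}^w-\operatorname{ATT})\Rightarrow N(0,V_{\rm eff}+\tau)$.*

### 3.2 The least imbalance at a given excess variance

**Assumption 2.** For all finitely supported probability measures $Q$ and all $\gamma>0$, $\log\mathcal N(\mathcal F,L_2(Q),\gamma)\le A\gamma^{-a}$.

**Assumption 3.** For all small $\gamma>0$, $\log\mathcal N(\mathcal F,L_1(\mathbb P),\gamma)\ge A^{-1}\gamma^{-a}$.

Assumption 2 bounds the size of the class. Assumption 3 says that this size is attained under the actual covariate law. Neither requires smoothness or a Hilbert space structure.

**Theorem 3.2.** *Let Assumption 2 hold with $1<a<2$. Let $\epsilon=\epsilon_n\le1$ satisfy $n\epsilon^2\to\infty$.*

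*(a) Whp, some $w\in\mathcal W(B)$ has $\mathcal V(w)\le\epsilon^2$ and*
$$\Delta(w)\le Cn^{-1/a}\epsilon^{1-2/a}.$$

*(b) If Assumption 3 also holds, there is $\epsilon_0>0$ with the following property when $\epsilon\le\epsilon_0$. Whp, every real weight vector with $\mathcal V(w)\le\epsilon^2$ has*
$$\Delta(w)\ge cn^{-1/a}\epsilon^{1-2/a}.$$

*The constants do not depend on the sequence $\epsilon_n$.*

Part (a) needs no condition on $\mathbb P$. Part (b) applies even to signed weights chosen with knowledge of $\pi$. In this range, therefore, the sign and cap constraints cost only a constant factor.

## 4. Efficiency of covariate balancing using the IPM

### 4.1 Inefficiency of the N-CBIPM

**Theorem 4.1.** *Let Assumptions 2 and 3 hold with $1<a<2$, and let $1\le\Lambda_n=o(n^{1/a-1/2})$. Whp, every weight vector with $\Delta(w)\le\Lambda_n\Delta^*$ satisfies*
$$\mathcal V(w)\ge c\,\Lambda_n^{-2a/(2-a)}.$$
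*In particular, whatever $m_0$ is, no exact or constant-factor approximate N-CBIPM estimator is efficient.*

If $m_0$ lies in the linear span of $\mathcal M$, Theorem 3.2(a) shows that a minimizer has balancing error $O_P(n^{-1/a})=o_P(n^{-1/2})$. The estimator is then root-$n$ consistent, and the loss is entirely in its variance.

**Comparison with augmentation.** Subtracting an outcome model fitted on an independent sample leaves the conditional variance unchanged. Hence such augmentation does not restore efficiency, even if it uses the true $m_0$.

### 4.2 Choice of the set of discriminators

**Sigmoid IPM.** Let $\mathcal M_{sig}=\{x\mapsto(1+e^{\rho^\top x+\mu})^{-1}:\rho\in\mathbb R^d,\mu\in\mathbb R\}$. Its exponent is $a=2d/(d+1)$.

**Theorem 4.2.** *Let $\mathcal M=\mathcal M_{sig}$ and $d\ge2$, and let $\mathbb P$ have a Lebesgue density. For $1\le\Lambda_n=o(n^{1/(2d)})$, whp,*
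$$cn^{-\frac12-\frac1{2d}}\le\Delta^*\le Cn^{-\frac12-\frac1{2d}}$$
*and*
$$c\Lambda_n^{-2d}\le\min\{\mathcal V(w):w\in\mathcal W(B),\ \Delta(w)\le\Lambda_n\Delta^*\}\le C\Lambda_n^{-2d}.$$
*If $\Lambda_n\to\infty$ and $m_0\in H^{(d+1)/2}$, the weights of least Euclidean norm under these constraints give an efficient estimator.*

**Hölder and Sobolev balls.** Balls of smoothness $\beta>d/2$ satisfy Assumption 2 with $a=d/\beta$, by their sup-norm entropy bounds (Birman and Solomjak, 1967). Lemma A.4 gives Assumption 3 when $\mathbb P$ has a density. Theorem 4.1 therefore applies when $d/2<\beta<d$. This includes the maximum mean discrepancy (MMD) with the corresponding Matérn kernels.

**Sigmoid IPM with one covariate.** Here $a=1$, and the conclusion of Theorem 4.1 fails. Put
$$\tau_B=p_1^{-2}\,\mathbb E\big[(Bp_1/p_0-u)\,\pi\sigma_0^2\big]>0.$$

**Theorem 4.3.** *Let $\mathcal M=\mathcal M_{sig}$ and $d=1$. Let $\mathbb P$ have a density and $m_0$ have bounded variation. Every sequence of exact minimizers has $\mathcal V(\widehat w)\le\tau_B+o_P(1)$. For each $\tau\in[0,\tau_B]$, some sequence of exact minimizers satisfies*
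$$\sqrt n\big(\widehat{\operatorname{ATT}}^{\widehat w}-\operatorname{ATT}\big)\Rightarrow N(0,V_{\rm eff}+\tau).$$
*The minimizer of least Euclidean norm attains $\tau=0$.*

The reason is that rare long runs of treated units force a large imbalance in a few places, which leaves the weights free elsewhere.

**MMD with a multiscale kernel.** Consider the fixed mixture of Gaussian kernels
$$k=\sum_{j\ge1}\frac{k_j}{j(j+1)},\qquad k_j(x,y)=\exp(-4^j\|x-y\|^2).$$
Let $\mathcal M$ be the unit ball of its reproducing kernel Hilbert space $\mathcal H_k$. Since $k$ is continuous, $\mathcal M$ is compact in the sup norm and satisfies the bracketing condition of Kong et al. (2023).

**Theorem 4.4.** *Let $\mathcal X=[0,1]^d$, with a density bounded above and away from zero. The N-CBIPM weights for this $\mathcal M$ satisfy*
$$\mathcal V(\widehat w)=o_P(1),\qquad\Delta(\widehat w)=O_P\big((n\log n)^{-1/2}\big).$$
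*The estimator is efficient for every $m_0\in\mathcal H_k$, and $\mathcal H_k$ contains $H^\beta$ for every $\beta>d/2$.*

This class satisfies Assumption 2 with $a=2$, by Sudakov's inequality, and Assumption 3 with every $a<2$, by Lemma A.4. It thus sits at the upper end of the range in Theorem 4.1.

The scales finer than the spacing of the sample act as a ridge penalty. This mechanism is familiar from benign overfitting (Bartlett et al., 2020) and from the spiky-smooth kernels of Haas et al. (2023).

## 5. Discussions

For the sigmoid IPM with at least two continuous covariates, the consistency theorem of Kong et al. (2023) can be improved to a root-$n$ rate for smooth outcome models, but not to efficiency. Efficiency is recovered by relaxing the balance constraint by a slowly diverging factor, or by using the discriminators of Theorem 4.4.

Our constants are not explicit, and we do not prove that $\mathcal V(\widehat w)$ converges when $d\ge2$. The Wasserstein distance and the MMD with a single Gaussian kernel lie outside the range $1<a<2$ and are not covered.

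## A. Proofs for theoretical results

Write $f_i=f(X_i)$, $\mathbb P_nf=n^{-1}\sum_if_i$ and $\|f\|_n^2=\mathbb P_nf^2$. Put
$$\xi_i=T_i-(1-T_i)u_i=\frac{T_i-\pi_i}{1-\pi_i},\qquad\mathcal E(w)=\frac1n\sum\nolimits_0v_i^2.$$
Given the covariates, the $\xi_i$ are independent, centered and bounded by $1/\eta$. For all $f$ and all real weights,
$$\frac{n_1}n\Big(\frac1{n_1}\sum\nolimits_1f_i-\sum\nolimits_0w_if_i\Big)=\frac1n\sum_i\xi_if_i-\frac1n\sum\nolimits_0v_if_i.\tag{A.1}$$

Let $\bar b=Bn_1/n_0$. Since $Bp_1/p_0\ge1/(\eta(1-\eta))\ge\sup u+2$, whp we have
$$\sup u+1\le\bar b\le C,\qquad c\,\mathcal E(w)\le\mathcal V(w)\le C\mathcal E(w)\ \text{ for all }w.$$
We use these bounds without further mention. As $u\ge\eta$, the condition $|v_i|\le\eta$ implies $0\le w_i\le B/n_0$.

**Lemma A.1.** *Under Assumption 1, let $w\in\mathcal W(B)$ and $\Delta(w)=o_P(1)$. Then $n^{-1}\sum_0v_ig_i=o_P(1)$ for each bounded measurable $g$. In particular,*
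$$\frac{n_1^2}n\sum\nolimits_0w_i^2=\frac1n\sum\nolimits_0u_i^2+\mathcal E(w)+o_P(1).\tag{A.2}$$

*Proof.* For $g$ in the span of $\mathcal M\cup\{1\}$, use (A.1) and the law of large numbers. This span is dense in $L_1(\mathbb P)$. Otherwise some $q$ with $\|q\|_{L_\infty(\mathbb P)}=1$ annihilates it, and $(1+q)\mathbb P$ is at IPM distance zero from $\mathbb P$. Since $|v_i|\le C$, the claim extends to all bounded $g$. Taking $g=u$ gives (A.2). ∎

**Proof for Proposition 3.1.** The oracle estimator $n_1^{-1}\sum_i\xi_i(Y_i-m_0(X_i))$ is efficient. Subtracting it from $\widehat{\operatorname{ATT}}^w$ and multiplying by $\sqrt n$ leaves
$$\sqrt n\operatorname{err}^w_{\rm bal}-\frac{\sqrt n}{n_1}\sum\nolimits_0v_i(Y_i-m_0(X_i)).$$
Given $\mathcal C$, the first term is constant, and the second is centered with variance $\mathcal V(w)$. This proves sufficiency in (a).

For necessity, fix $t>0$. On $\{\mathcal V(w)\ge t\}$, the Berry–Esseen theorem puts the conditional law within $O(n^{-1/2})$ of a normal law of variance at least $t$, in Kolmogorov distance. So the difference tends to zero only if $\mathcal V(w)\to0$, and then $\sqrt n\operatorname{err}^w_{\rm bal}\to0$ as well.

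For (b), $n$ times the conditional variance equals
$$\frac n{n_1^2}\Big(\sum\nolimits_1\sigma_1^2(X_i)+\sum\nolimits_0(u_i+v_i)^2\sigma_0^2(X_i)\Big).$$
Lemma A.1 with $g=u\sigma_0^2$ removes the cross term. The normal limit follows from Lyapunov's theorem given $\mathcal C$, together with the central limit theorem for the $\mathcal C$-measurable average $n_1^{-1}\sum_1(m_1-m_0)(X_i)$. ∎

The next lemma is of the type proved by Rudelson and Vershynin (2006). We prove the form we need by the halving argument of Alon et al. (2021). Let $\mathcal F'=\{f+b:f\in\mathcal F,\ |b|\le2\}$. This class is bounded by 3 and satisfies the inequality in Assumption 2 with a larger constant.

**Lemma A.2.** *Under Assumption 2, for any $n$ points and any $\gamma>0$,*
$$\log\mathcal N(\mathcal F',\ell_\infty^n,\gamma)\le C\gamma^{-a}\log^2(e+n\gamma^a).$$

*Proof.* Fix $g\in\mathbb R^n$ and $t>0$, and consider the $f\in\mathcal F'$ with $\max_i|f_i-g_i|\le t$. Give each such $f$ a word in $\{+,-,*\}^n$. Its $i$th letter is $+$ if $f_i\ge g_i+t/3$, is $-$ if $f_i\le g_i-t/3$, and is $*$ otherwise. A family of words *shatters* $S\subset[n]$ if it realizes every pattern in $\{+,-\}^S$.

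If $S$ is shattered, the Gilbert–Varshamov bound gives $e^{|S|/8}$ functions that are $t/3$-separated in $L_2$ of the uniform measure on $S$. Hence $|S|\le V:=Ct^{-a}$. Put $L=\log(e+en/V)$. At most $\exp(x\log(e+en/x))$ subsets of $[n]$ have size at most $x$, so at most $e^{VL}$ sets are shattered.

Split a family of words into the subfamilies whose $i$th letter is $+$ and $-$. Their numbers of shattered sets add up to at most that of the family. Indeed, neither subfamily shatters a set containing $i$, and if both shatter $S$, then the family shatters $S\cup\{i\}$.

Now read the word of $f$ from left to right, starting with the full family. At position $i$, guess the sign whose subfamily shatters more sets, with a fixed rule for ties. If the letter is the opposite sign, record $i$, correct the guess, and pass to that letter's subfamily. Otherwise keep the guess and the family.

Each record at least halves the number of shattered sets. This number stays positive because the word of $f$ remains in the family. So there are at most $2VL$ records. They determine the corrected guesses $\omega\in\{\pm1\}^n$, so at most $e^{2VL^2}$ vectors $\omega$ occur. By construction,
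$$\max_i|f_i-g_i-\omega_it/3|\le2t/3.$$
Reducing the radius from $t$ to $2t/3$ therefore adds at most $Ct^{-a}\log^2(e+nt^a)$ to the entropy. The entropy is zero for $t\ge3$. Summing over $t=(3/2)^j\gamma$, $j\ge1$, finishes the proof. ∎

For $0<\epsilon\le1$ with $n\epsilon^2\ge1$, define
$$K=n\epsilon^2,\quad s=K^{-1/a},\quad\kappa=\epsilon/s,\quad\delta=\epsilon s=n^{-1/a}\epsilon^{1-2/a},\quad\varrho(t)=\min(\kappa t^2,|t|).$$
For $R\ge1$, let $\mathcal G_R=\{f\in\mathcal F':\mathbb P_n\varrho(f)\le R\delta\}$.

**Lemma A.3.** *Let Assumption 2 hold with $1<a<2$, and fix any $n$ points. Let $\zeta_i$ be independent, centered and bounded by $1/\eta$. Let $\phi_i$ be 2-Lipschitz with $\phi_i(0)=0$. With probability at least $1-2\exp(-K^{1-1/a})$,*
$$\sup_{f\in\mathcal G_R}\Big|\frac1n\sum_i\zeta_i\phi_i(f_i)\Big|\le C\sqrt R\,\delta,$$
*where $C$ depends only on $a$, $A$ and $\eta$.*

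*Proof.* We have $t^2=\varrho(t)\max(1/\kappa,|t|)$ and $\varrho(x-y)\le4\varrho(x)+4\varrho(y)$. Let $\gamma_j=2^j/\kappa$ for $j\ge0$. If $f,f'\in\mathcal G_R$ lie in one $\ell_\infty^n$ ball of radius $\gamma_j$, then
$$\|f-f'\|_n^2\le16R\delta\gamma_j=r_j^2,\qquad r_j:=4\sqrt R\,2^{j/2}s.$$
Also $\gamma_j^{-a}=2^{-ja}\epsilon^aK$ and $n\gamma_j^a=2^{ja}\epsilon^{-2-a}$. Since $\epsilon^a\log^2(e/\epsilon)$ is bounded, Lemma A.2 gives
$$\log\mathcal N(\mathcal G_R,\|\cdot\|_n,r_j)\le CK2^{-ja}(1+j)^2.$$
Use this bound above $r_0$ and Assumption 2 below $r_0$. The entropy integral satisfies
$$\mathcal J:=\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal G_R,\|\cdot\|_n,r)}\,dr\le Cr_0^{1-a/2}+Cs\sqrt{RK}\sum_{j\ge0}2^{-j(a-1)/2}(1+j)\le Cs\sqrt{RK}.$$
The first term uses $a<2$, and the second uses $a>1$.

For $f\in\mathcal G_R$ we have $\|f\|_n^2\le R\delta\max(1/\kappa,3)\le3Rs$, and $0\in\mathcal G_R$. The process $n^{-1/2}\sum_i\zeta_i\phi_i(f_i)$ has sub-Gaussian increments for $C\|\cdot\|_n$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its absolute supremum is at most $C(\mathcal J+t\sqrt{Rs})$ with probability at least $1-2e^{-t^2}$. Take $t^2=sK=K^{1-1/a}$ and note that $s\sqrt{K/n}=\delta$. ∎

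**Proof for Theorem 3.2(a).** Consider
$$\min_{v\in[-\eta,\eta]^{n_0}}\ \sup_{f\in\mathcal F+\mathbb R}\Big\{\frac1n\sum_i\xi_if_i-\frac1n\sum\nolimits_0v_if_i+\frac1{2\kappa n}\sum\nolimits_0v_i^2\Big\}.\tag{A.3}$$
By Sion's minimax theorem, its value is $\sup_{f\in\mathcal F+\mathbb R}\Psi(f)$, where
$$\Psi(f)=\frac1n\sum_i\big(\xi_if_i-(1-T_i)H(f_i)\big),\qquad H(t)=\max_{|v|\le\eta}\Big(vt-\frac{v^2}{2\kappa}\Big).$$
The Huber function $H$ is convex and $\eta$-Lipschitz, with $H(0)=0$ and $H\ge\eta\varrho/2$. Put $\phi_i(t)=t+(1-\pi_i)H(t)$. Since $1-T_i=(1-\pi_i)(1-\xi_i)$,
$$\Psi(f)\le\frac1n\sum_i\xi_i\phi_i(f_i)-\frac{\eta^2}2\,\mathbb P_n\varrho(f).$$

Fix $R$ such that $C\sqrt R<\eta^2R/2$, with $C$ from Lemma A.3, and apply that lemma given the covariates. Whp, $\Psi\le C\sqrt R\,\delta$ on $\mathcal G_R$, and $\Psi<0$ on the part of $\mathcal G_R$ where $\mathbb P_n\varrho(f)=R\delta$.

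For large $n$, every $f\in\mathcal F+\mathbb R$ with $\mathbb P_n\varrho(f)\le R\delta$ belongs to $\mathcal G_R$. Indeed, an additive constant exceeding 2 in absolute value would give $\mathbb P_n\varrho(f)\ge\min(\kappa,1)>R\delta$, because $s\to0$. For any other $f$, some $\lambda\in(0,1)$ satisfies $\mathbb P_n\varrho(\lambda f)=R\delta$. Concavity and $\Psi(0)=0$ then give $\lambda\Psi(f)\le\Psi(\lambda f)<0$.

Thus (A.3) is at most $C\delta$ whp. Let $v$ attain the minimum and set $w_i=(u_i+v_i)/n_1$. The supremum over constant functions is finite, so (A.1) forces $\sum_0w_i=1$. Hence $w\in\mathcal W(B)$ and
$$\frac{n_1}n\Delta(w)+\frac{\mathcal E(w)}{2\kappa}\le C\delta.$$
Since $\kappa\delta=\epsilon^2$, we get $\Delta(w)\le C\delta$ and $\mathcal V(w)\le C\epsilon^2$. Replacing $\epsilon$ by a small constant multiple completes the proof. ∎

**Proof for Theorem 3.2(b).** After rescaling $\epsilon$, it suffices to consider weights with $\mathcal E(w)\le\epsilon^2$. Let $\gamma=\theta s$, with a small constant $\theta$ chosen in Step 3. The other constants in the estimates do not depend on $\theta$. Given $\theta$, we can make $R:=\gamma n^{1/a}=\theta\epsilon^{-2/a}$ exceed any fixed number by taking $\epsilon_0$ small.

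*Step 1: a local packing.* Assumption 3 gives a finite $\mathcal F_0\subset\mathcal F$ that is $2\gamma$-separated in $L_1(\mathbb P)$, with $\log|\mathcal F_0|\ge c\gamma^{-a}$. We claim that whp it is $\gamma/4$-separated in $L_1(\mathbb P_n)$.

If not, half of some difference is an $f\in\mathcal F$ with $\mathbb P|f|\ge\gamma$ and $\mathbb P_n|f|\le\gamma/8$. Let $\mathbb P_n'$ come from an independent sample. Since $n\gamma\to\infty$, Chebyshev's inequality gives $\mathbb P_n'|f|\ge\gamma/2$ with conditional probability at least $1/2$. Shrinking $f$ then yields an element of $\mathcal F$ with
$$\mathbb P_n|f|+\mathbb P_n'|f|=\gamma/2,\qquad\mathbb P_n'|f|-\mathbb P_n|f|\ge3\gamma/10.$$
The first condition is unchanged when $X_i$ and $X_i'$ are swapped. We may therefore insert independent random signs $\zeta_i$ in the second. Apply Lemma A.3 to each sample, with its parameter $\epsilon$ set to 1 and $\phi_i=|\cdot|$. Whp, each signed average is uniformly at most $C\gamma/\sqrt R$. For large $R$ this proves the claim.

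By Assumption 2, for a large constant $C_1$, at most $|\mathcal F_0|^{1/2}$ balls of $\|\cdot\|_n$-radius $C_1\gamma$ cover $\mathcal F$. Take the elements of $\mathcal F_0$ in the most populated ball, subtract one of them, and divide by two. This gives a set $\mathcal F_1\subset\mathcal F$ that depends only on the covariates. It is $\gamma/8$-separated in $L_1(\mathbb P_n)$ and satisfies
$$\log|\mathcal F_1|\ge c\gamma^{-a},\qquad\max_{f\in\mathcal F_1}\|f\|_n\le C_1\gamma.$$

*Step 2: the chance imbalance.* We use Talagrand's minoration (Ledoux and Talagrand, 1991, Theorem 4.15). For $S\subset\mathbb R^n$, let $r=\mathbb E\sup_{x\in S}|\sum_i\zeta_ix_i|$ with random signs $\zeta_i$, and let $B_p^n$ be the $\ell_p$ unit ball. The theorem says that for every $t>0$, the set $S$ is covered by at most $\exp(Cr^2/t^2)$ translates of $CrB_1^n+tB_2^n$.

Take $S=\mathcal F_1$ and $t=\sqrt n\gamma/40$. Either $Cr\ge n\gamma/40$, or each translate has $\ell_1$ diameter at most $n\gamma/10$ and so contains at most one point of $S$. Since $\gamma^{-a}\le n$, both cases give $r\ge c\sqrt n\,\gamma^{1-a/2}$.

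Let $Z=\max_{f\in\mathcal F_1}|n^{-1}\sum_i\xi_if_i|$ and condition on the covariates. An independent copy $\xi_i'$ has $\mathbb E|\xi_i-\xi_i'|=2\pi_i\ge2\eta$. Symmetrization, Jensen's inequality and the contraction principle give
$$\mathbb EZ\ge\eta r/n\ge cn^{-1/2}\gamma^{1-a/2}=c\,\theta^{1-a/2}\delta.$$
The variable $Z$ is a convex, $C_1\gamma/\sqrt n$-Lipschitz function of bounded independent variables. The convex Poincaré inequality (Boucheron et al., 2013, Theorem 3.17) gives $\operatorname{Var}Z\le C\gamma^2/n=o((\mathbb EZ)^2)$. Hence $Z\ge c\,\theta^{1-a/2}\delta$ whp.

*Step 3: conclusion.* By (A.1) and Cauchy–Schwarz, every $w$ with $\mathcal E(w)\le\epsilon^2$ satisfies
$$\Delta(w)\ge Z-\epsilon C_1\gamma\ge\big(c\,\theta^{1-a/2}-C_1\theta\big)\delta.$$
The coefficient is positive for small $\theta$. ∎

**Proof for Theorem 4.1.** Theorem 3.2(a) with $\epsilon=1$ gives $\Delta^*\le Cn^{-1/a}$ whp. Apply Theorem 3.2(b) with $\epsilon=c_1\Lambda_n^{-a/(2-a)}$, for which $n\epsilon^2\to\infty$. If $c_1$ is small, every $w$ with $\mathcal V(w)\le\epsilon^2$ has $\Delta(w)>C\Lambda_nn^{-1/a}\ge\Lambda_n\Delta^*$. The last assertion follows from Proposition 3.1(a). ∎

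**Lemma A.4.** *Let $\mathbb P$ have a density and let $\beta>0$. For all small $h$, there are at least $ch^{-d}$ disjoint cubes $I$ of side $h$ with $\mathbb P(I)\le Ch^d$, and smooth functions $0\le\varphi_I\le1$ supported in $I$ with $\mathbb P(\varphi_I=1)\ge ch^d$. Every sum $h^\beta\sum_I\omega_I\varphi_I$ with $\omega_I\in\{0,1\}$ has Sobolev and Hölder norms of order $\beta$ at most $C$. In particular, Sobolev and Hölder balls satisfy Assumption 3 with $a=d/\beta$.*

*Proof.* The density is bounded below on some set $E$ of positive volume. The averages of $\mathbb I_E$ over a grid of side $h$ converge to $\mathbb I_E$ in $L_1$. So $E$ fills a fraction at least $1-2^{-d-1}$ of at least $ch^{-d}$ grid cubes. Discard those with $\mathbb P(I)>Ch^d$, which number at most $h^{-d}/C$.

Let $\varphi_I$ be a rescaled copy of a fixed bump, equal to one on the concentric cube of side $h/2$. The norm bounds follow from disjointness for integer orders, and from interpolation otherwise. The Gilbert–Varshamov bound gives $\exp(ch^{-d})$ such sums that are $ch^\beta$-separated in $L_1(\mathbb P)$. ∎

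**Proof for Theorem 4.2.** Each sigmoid is a mixture of halfspace indicators, and each halfspace indicator is a pointwise limit of sigmoids. The two classes give the same IPM, so we take $\mathcal M$ to be the halfspace indicators. Assumption 1 holds by the Cramér–Wold theorem.

Halfspaces cut out $O(N^d)$ subsets of $N$ points. Haussler's packing lemma (Matoušek, 1999, Lemma 5.14) then gives $\mathcal N(\mathcal M,L_2(Q),\gamma)\le C\gamma^{-2d}$ for $\gamma\le1$. If a bounded class has $L_2$ covering numbers $O(\gamma^{-V})$, its convex hull has entropy $O(\gamma^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Thus Assumption 2 holds with $a=2d/(d+1)$.

Put $\beta=(d+1)/2$. We next use a known embedding (see Mao, Siegel and Xu, 2024) and include its short proof. For $g\in C_c^\infty(\mathbb R^d)$, Fourier inversion gives
$$g(x)=\int_{S^{d-1}}g_\theta(\theta^\top x)\,d\theta,\qquad g_\theta(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat g(r\theta)|r|^{d-1}e^{irb}\,dr.$$
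By Plancherel's theorem,
$$\int\|g_\theta'\|_{L_2(\mathbb R)}^2\,d\theta=C\int|\hat g(z)|^2\|z\|^{d+1}dz\le C\|g\|_{H^\beta}^2.$$
If $\|x\|\le M$ on $\mathcal X$, then $g_\theta(\theta^\top x)=g_\theta(-M)+\int_{-M}^Mg_\theta'(b)\,\mathbb I(\theta^\top x>b)\,db$. Also $\|g\|_\infty\le C\|g\|_{H^\beta}$, and the constant 1 is a halfspace indicator on $\mathcal X$. By Cauchy–Schwarz, $g$ is therefore a signed mixture of halfspace indicators on $\mathcal X$, with total mass at most $C\|g\|_{H^\beta}$.

Such mixtures of mass at most one lie in the $L_1(\mathbb P)$ closure of $\mathcal F$. Lemma A.4 now gives Assumption 3 with $a=d/\beta=2d/(d+1)$. Theorems 3.2(a) and 4.1 yield the upper bound on $\Delta^*$ and the lower bound on $\mathcal V$.

For the lower bound on $\Delta^*$, use Lemma A.4 with $h=n^{-1/d}$. With probability at least $c$, a given cube contains exactly one sample point, and that point is treated and has $\varphi_I=1$. By the bounded differences inequality, whp at least $cn$ cubes have this property. The sum of $h^\beta\varphi_I$ over these cubes vanishes at every control and has treated mean at least $ch^\beta$. Hence $\Delta^*\ge cn^{-(d+1)/(2d)}$.

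The upper bound on $\mathcal V$ now follows from Theorem 3.2(a) with $\epsilon=C\Lambda_n^{-d}$. If this value exceeds one, it follows from the cap instead.

Finally, let $\Lambda_n\to\infty$. Compare the least-norm weights with those just constructed, using (A.2). This gives $\mathcal E(w)=o_P(1)$. The embedding extends to $H^\beta$ by uniform approximation, so $|\operatorname{err}^w_{\rm bal}|\le C\|m_0\|_{H^\beta}\Lambda_n\Delta^*=o_P(n^{-1/2})$. Proposition 3.1(a) applies. ∎

**Proof for Theorem 4.3.** Condition on the covariates and label them in increasing order. Put $b_i=n_1w_i$ and
$$S_l=\sum_{i\le l}\big(T_i-(1-T_i)b_i\big).$$
Call a path *admissible* if its $i$th increment lies in $[T_i-\bar b(1-T_i),\,T_i]$ for all $i$. Weights in $\mathcal W(B)$ correspond to admissible paths with $S_0=S_n=0$, and $n_1\Delta(w)=\max_l|S_l|$. Pointwise maxima and minima of admissible paths are admissible.

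Let $\Gamma_l=n_1\Delta^*$ for $0<l<n$, and let $\Gamma_0=\Gamma_n=0$. Put $\ell=\lceil\sqrt{\log n}\rceil$. Whp there are $4\ell$ consecutive treated units, so $n_1\Delta^*\ge2\ell$.

*Step 1: envelopes of the minimizers.* The largest admissible value of $S_l-S_j$ is
$$D(j,l)=\begin{cases}\sum_{j<i\le l}T_i,&j\le l,\\[2pt]\sum_{l<i\le j}\big(\bar b(1-T_i)-T_i\big),&j>l.\end{cases}$$
The paths $l\mapsto D(j,l)$ and $l\mapsto-D(l,j)$ are admissible. Hence so are
$$S_l^+=\min_j\{\Gamma_j+D(j,l)\},\qquad S_l^-=\max_j\{-\Gamma_j-D(l,j)\}.$$
The path $S^*$ of any minimizer satisfies $-\Gamma_l\le S_l^-\le S_l^*\le S_l^+\le\Gamma_l$. Therefore, for every admissible $S$, the clipped path $\max(S^-,\min(S,S^+))$ is an exact minimizer.

Each summand of $D$ equals $T_i$ or is at least $1-T_i-\xi_i$. These variables are bounded, are independent across $i$, and have mean at least $\eta$. Fix $l\in[\sqrt n,n-\sqrt n]$. By Hoeffding's inequality, the following holds with probability $1-o(1)$, uniformly in $l$. Both $D(j,l)$ and $D(l,j)$ are at least $-\ell$ for all $j$, and at least $\ell$ for $j\in\{0,n\}$. Consequently $[-\ell,\ell]\subset[S_l^-,S_l^+]$ for all but $o_P(n)$ indices $l$.

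*Step 2: two feedback rules.* Let $\theta=\ell^{-1/2}$ and start from $S_0=0$.

- Rule 1 sets $b_i=u_i+\theta$ if $S_{i-1}>0$, and $b_i=u_i-\theta$ otherwise.
- Rule 2 sets $b_i=\bar b$ if $S_{i-1}>0$, and $b_i=0$ otherwise.

Both paths are admissible for large $n$. Under either rule, considering the last crossing of zero before $l$ gives
$$|S_l|\le C+\max_{j\le l}\max_\pm\sum_{j<i\le l}\big(\pm\xi_i-\theta(1-T_i)\big).$$
By Hoeffding's inequality, the right side exceeds $\ell$ with probability at most
$$2\sum_{j\ge1}\exp\big(-c(\ell/2+\eta\theta j)^2/j\big)\le C\theta^{-2}e^{-c\theta\ell}\to0.$$
So clipping changes only $o_P(n)$ of the $b_i$. Call the resulting exact minimizers $w^{(1)}$ and $w^{(2)}$.

*Step 3: variances.* The entropy bound in the proof of Theorem 4.2 holds here with $a=1$, and hence with $a=3/2$. Theorem 3.2(a) gives $\Delta^*=o_P(n^{-1/2})$. Summation by parts then gives $\sqrt n\operatorname{err}^w_{\rm bal}=o_P(1)$ for every minimizer.

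By Lemma A.1 and $b_i^2\le\bar bb_i$, every minimizer satisfies
$$\mathcal V(w)=\frac n{n_1^2}\sum\nolimits_0(b_i^2-u_i^2)\sigma_0^2(X_i)+o_P(1)\le\frac n{n_1^2}\sum\nolimits_0(\bar bb_i-u_i^2)\sigma_0^2(X_i)+o_P(1)=\tau_B+o_P(1).$$
For $w^{(2)}$, we have $b_i^2=\bar bb_i$ at all but $o_P(n)$ indices, so $\mathcal V(w^{(2)})\to\tau_B$. For $w^{(1)}$, we have $|v_i|=\theta$ at all but $o_P(n)$ indices, so $\mathcal E(w^{(1)})\to0$. By (A.2), the least-norm minimizer $w^\circ$ also has $\mathcal V(w^\circ)\to0$.

The set of minimizers is convex, and $\mathcal V((1-\lambda)w^\circ+\lambda w^{(2)})\to\lambda^2\tau_B$ for $\lambda\in[0,1]$. Proposition 3.1(b) completes the proof. ∎

**Proof for Theorem 4.4.** Let $\alpha_j=1/(j(j+1))$, $J=d^{-1}\log_2n$ and $L=\sqrt J$. For $w\in\mathcal W(B)$ put
$$z_i=T_i-(1-T_i)n_1w_i,\qquad Q_j(w)=\sum_{i,l}z_iz_l\,k_j(X_i,X_l)\ge0.$$
Then $n_1^2\Delta(w)^2=\sum_j\alpha_jQ_j(w)$.

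*Step 1: fine scales.* We have $\mathbb E\sum_{i\ne l}k_j(X_i,X_l)\le Cn^22^{-jd}$. The kernels $k_j$ decrease in $j$, and $|z_i|\le C$. Hence
$$\sup_{j>J+L}\ \sup_{w\in\mathcal W(B)}\Big|Q_j(w)-\sum_iz_i^2\Big|=O_P(n2^{-dL})=o_P(n).\tag{A.4}$$

*Step 2: comparison weights.* Partition $[0,1]^d$ into cubes of side $h\asymp2^{L-J}$, so that $nh^d/\log n\to\infty$. Split $[n]$ into two fixed halves. For each unit $i$, let $U_i$ be the set of controls that lie in the same cube and in the other half. Define $w'$ by
$$v_l'=\sum_{i:\,l\in U_i}\xi_i/|U_i|.$$
By Bernstein's inequality, whp all $|U_i|\ge cnh^d$, and the sum of the $\xi_i$ over any cube and half is $O(\sqrt{nh^d\log n})$. Thus $\max_l|v_l'|=o_P(1)$. Also $\sum_0v_l'=\sum_i\xi_i$, so $w'\in\mathcal W(B)$ whp.

Let $\nu_i$ be the uniform measure on $\{X_l:l\in U_i\}$, with $\nu_i=\delta_{X_i}$ if $U_i$ is empty. Whp,
$$\sum_iz_i'\delta_{X_i}=\sum_i\xi_i(\delta_{X_i}-\nu_i).$$
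Given the covariates and the treatments of one half, the terms from the other half are independent and centered. Each has squared $k_j$-norm at most $C\min(1,4^jh^2)$. So the right side has expected squared $k_j$-norm at most $Cn\min(1,4^jh^2)$. By Markov's inequality,
$$\sum_{j\le J+L}\alpha_jQ_j(w')=O_P(nL/J^2)=o_P(n/J).\tag{A.5}$$

*Step 3: optimality.* Let $\lambda=\sum_{j>J+L}\alpha_j\asymp1/J$. Using $Q_j\ge0$, (A.4) and (A.5),
$$\lambda\Big(\sum_i\widehat z_i^{\,2}-o_P(n)\Big)\le n_1^2\Delta(\widehat w)^2\le n_1^2\Delta(w')^2\le\lambda\Big(\sum_iz_i'^2+o_P(n)\Big).$$
Hence $\Delta(\widehat w)^2=O_P(1/(n\log n))$, and $\sum_0(n_1\widehat w_i)^2\le\sum_0u_i^2+o_P(n)$. Assumption 1 holds because $k_1$ is characteristic, so (A.2) gives $\mathcal E(\widehat w)=o_P(1)$.

For $m_0\in\mathcal H_k$ we have $|\operatorname{err}^{\widehat w}_{\rm bal}|\le\|m_0\|_{\mathcal H_k}\Delta(\widehat w)=o_P(n^{-1/2})$. Efficiency follows from Proposition 3.1(a).

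Finally, the spectral density of $k$ at frequency $z$ is a constant multiple of
$$\sum_j\alpha_j2^{-jd}e^{-\|z\|^2/4^{j+1}}\ge\frac c{(1+\|z\|)^d\log^2(2+\|z\|)},$$
where we kept one term with $2^j\asymp2+\|z\|$. For $\beta>d/2$ this is at least $c(1+\|z\|^2)^{-\beta}$. Therefore $H^\beta\subset\mathcal H_k$. ∎
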